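# Nearly Linear Time Lipschitz Learning on Graphs with Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz learning extends labels given on part of a graph to their absolutely minimal Lipschitz extension, which solves the discrete infinity Laplace equation. For a graph with $n$ vertices and $m$ edges, the best worst-case running time known to us is $\widetilde O(mn)$, even for constant accuracy. We show that nearly linear time suffices. For edge lengths in $[1,U]$, our deterministic algorithm, Lipschitz Learning with Certificates (LLC), computes locally checkable upper and lower bounds within $\epsilon$ of the solution at every vertex. It uses $O(\epsilon^{-3}\log^3(mU/\epsilon))$ runs of Dijkstra's algorithm. A second deterministic algorithm reaches accuracy $\epsilon$ in time $O(m\sqrt n\log^3(mU/\epsilon))$. Both rest on a stability theorem that adapts the certificate analysis of action robust reinforcement learning. The theorem also shows that $p$-Laplacian learning approaches Lipschitz learning at the worst-case rate $p^{-1/2}$, up to logarithmic factors, and we prove that this exponent is sharp.

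## 1 Introduction

Graph-based semi-supervised learning predicts a value at every vertex from the values at a few labeled vertices. The classical predictor is the harmonic extension, which Laplacian solvers approximate in nearly linear time [7]. When labels are scarce, however, it can be almost constant away from the labeled vertices. This has motivated $p$-Laplacian learning with large $p$ and its limit, Lipschitz learning [2, 5, 6]. On unweighted graphs, the same limit gives the value of tug-of-war [4] and the threshold budgets of Richman games [3].

Lazarus et al. [3] gave a polynomial-time algorithm that repeatedly fixes the values along a steepest path. Kyng, Rao, Sachdeva and Spielman [2] obtained expected time $O(n(m+n\log n))$ on weighted graphs. They reported that a variant is much faster in experiments, but proved no better bound. This left open whether Lipschitz learning, like harmonic learning, can be carried out in nearly linear time, even approximately.

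We approach this question through the work of Liu, Zhou, Liu and Lai [1] on action robust reinforcement learning. Their Bellman operator is $(1-\rho)\max+\rho\min$. For $\rho=1/2$ and deterministic moves along edges, its fixed point is the Lipschitz learning solution. They enclose the value between an optimistic and a pessimistic certificate. To bound the gap, they let the maximizer follow the upper estimate and the minimizer follow the lower one, and they charge the errors to a total variance. We use this idea with a horizon that counts scales of slope instead of moves. Our contributions are the following.

- We prove a stability theorem for the infinity Laplace equation on graphs. Its error tolerances depend only logarithmically on the size of the graph.
- We give a deterministic algorithm with certificates that runs in nearly linear time for every constant or inverse polylogarithmic accuracy.
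- We give a deterministic $\widetilde O(m\sqrt n)$ algorithm whose dependence on the accuracy is polylogarithmic.
- We determine the worst-case rate at which $p$-Laplacian learning converges to Lipschitz learning, up to logarithmic factors.

Throughout, $\widetilde O$ hides powers of $\log(mU/\epsilon)$.

## 2 Related work

**Exact algorithms.** The closest work is [2], which uses shortest-path cones to find steepest paths. We use the same cones, but one stage of LLC handles a whole range of slopes. The algorithm of [2] is exact, and its operation count does not depend on $U$. Ours are approximate and depend on $\log U$. Peres and Šunić [9] extended the steepest-path method to the biased equation.

**Local iterations.** Oberman [8] studied a local iteration for the infinity Laplacian, and Amir, Nazarov and Peres [10] proved polynomial convergence bounds for such dynamics on graphs. Peres and Šunić [9] discuss iterating from above and below to obtain error estimates. Local averaging needs order $n^2$ sweeps already on a path.

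**Stability and the limit $p\to\infty$.** Nonlinear changes of the unknown and monotonicity of slopes are classical tools in uniqueness proofs [11, 12], and [4] uses quadratic variation. Our stability proof draws on these ideas too. For a fixed finite-dimensional problem, $\ell_p$ minimizers converge at rate $O(1/p)$, with a constant that depends on the instance [13]. Bungert [14] proved a rate of $p^{-1/4}$ on Euclidean domains.

**Shortest-path techniques.** Our second algorithm borrows lazy relaxation from incremental shortest paths (see [15]). It balances short paths against long ones in the manner of Hopcroft and Karp [16]. Orlin and Végh [17] obtain an $\widetilde O(m\sqrt n)$ bound for a related balancing problem on directed graphs, with a constant-factor guarantee on the balance condition.

## 3 Problem formulation

**Lipschitz learning.** Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges and lengths $\ell_{xy}\in[1,U]$. Parallel edges are allowed. We are given terminals $\emptyset\ne T\subsetneq V$ and labels $g:T\to[0,1]$. An *extension* is a function $V\to[0,1]$ that equals $g$ on $T$. The *slope* of a function $f$ on an edge is $|f(x)-f(y)|/\ell_{xy}$. Put
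$$
S^+f(x)=\max_{y\sim x}\frac{f(y)-f(x)}{\ell_{xy}},\qquad S^-f(x)=\max_{y\sim x}\frac{f(x)-f(y)}{\ell_{xy}}.
$$
Exactly one extension $u^*$ satisfies
$$
S^+u^*(x)=S^-u^*(x)\qquad\text{for all }x\notin T. \tag{1}
$$
It is the absolutely minimal Lipschitz extension, or lex-minimizer [2, 3]. Our goal is to approximate $u^*$ at every vertex. As in [2], running time counts arithmetic operations and comparisons.

**Certificates.** An extension is a *subsolution* if $S^+\ge S^-$ off $T$, and a *supersolution* if $S^+\le S^-$ off $T$. Either property can be checked in $O(m)$ time. Replacing $f,g$ by $1-f,1-g$ exchanges the two notions.

**Additional notations.** Let $D=\max_x\operatorname{dist}(x,T)$, so $1\le D\le nU$. For $0<\epsilon\le1/2$, set
$$
\mu=\Big(\frac{\epsilon}{25D}\Big)^4,\qquad \iota=\ln\frac3\mu,\qquad \theta=\frac{\epsilon^2}{16\iota},\qquad \xi=\frac{\epsilon^3}{100\iota^2}.
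$$
Then $\iota=O(\log(D/\epsilon))$, and
$$
\xi\le\theta\le\tfrac1{64},\qquad \mu D\le\xi/10. \tag{2}
$$
For the last inequality, $\ln z\le(8/e)z^{1/8}$ gives $\iota^2\le12\mu^{-1/4}$. Hence $\mu D\iota^2\le12D\mu^{3/4}\le\epsilon^3/1000$.

## 4 Stability of the optimal extension

If a supersolution rises with slope $s>0$ from a non-terminal vertex, then it descends from that vertex to $T$ with slope at least $s$. We relax this property by a multiplicative error $\theta$ and an additive error $\xi$.

**Definition 1.** An extension $w$ is an *$\epsilon$-supersolution* if there is a function $\sigma:V\setminus T\to[\mu,1]$ such that every $x\notin T$ satisfies:

1. $S^+w(x)\le e^\theta\sigma(x)$.
2. If $\sigma(x)>\mu$, there is a path from $x$ to $T$ whose non-terminal vertices have $\sigma\ge\sigma(x)$, and on which every vertex $y$ satisfies $w(y)\le w(x)-\sigma(x)d_y+\xi$. Here $d_y$ is the length of the path up to $y$.

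**Theorem 1.** *If $v$ is a subsolution and $w$ is an $\epsilon$-supersolution, then $v\le w+\epsilon$.*

The proof, in Appendix A, either ascends along $v$ or descends along $w$, as the two players do in [1]. Errors are charged to $w(1-w)$, the largest variance that a $[0,1]$-valued martingale can still accumulate from the value $w$.

We will often use the following simpler criterion.

**Lemma 1.** *Let $w$ be an extension. Suppose that from every $x\notin T$ with $S^+w(x)>\mu$ there is a path to $T$ on which $w$ decreases with slope at least $e^{-\theta}S^+w(x)$ on every edge. Then $w$ is an $\epsilon$-supersolution.*

By steepest descent, a supersolution meets this criterion for every $\epsilon$. Letting $\epsilon\to0$ in Theorem 1 recovers the usual comparison principle: subsolutions lie below $u^*$, and supersolutions lie above it.

## 5 Algorithm and main results

### 5.1 Algorithm description

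LLC maintains a set $F$ of *fixed* vertices, whose values never change. All other vertices are *free*. For free $x$ and $t\in F$, let $d_F(x,t)$ be the least length of a path from $x$ to $t$ whose only fixed vertex is $t$. It is infinite if there is no such path.

---
**Algorithm 1: LLC (Lipschitz Learning with Certificates)**

Procedure $\mathrm{Lower}(g)$:

1. Set $F=T$ and $w=g$ on $T$. Let $\lambda_h=(1+\xi)^{-h}$ and $H=\min\{h:\lambda_h\le\mu\}$.
2. For stage $h=1,\dots,H$:
   - Put $A=B=w$ on $F$. For every free $x$, compute
   $$A(x)=\min_{t\in F}\{w(t)+\lambda_hd_F(x,t)\},\qquad B(x)=\max_{t\in F}\{w(t)-\lambda_{h-1}d_F(x,t)\}.$$
   - Give every free $x$ a *parent* $y\sim x$ with $A(x)=A(y)+\lambda_h\ell_{xy}$.
   - Let $z=\max\{A,B\}$. Call a free vertex $x$ a *seed* if $S^+z(x)>\lambda_h$.
   - Fix all seeds and all their free ancestors, with $w=z$.
3. For every remaining free $x$, set $w(x)=\max\{0,\ \max_{t\in F}(w(t)-\lambda_Hd_F(x,t))\}$.
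4. Return $w$.

**Output** $\underline u=\mathrm{Lower}(g)$ and $\overline u=1-\mathrm{Lower}(1-g)$.

---

On a single path whose true slope lies between $\lambda_h$ and $\lambda_{h-1}$, the function $z$ starts with the smaller slope and ends with the larger one. This convex shape is what makes the output a subsolution.

The difficulty is that later stages inherit earlier errors. A stage can misplace a value by order $\xi$, and there are about $\iota/\xi$ stages. Adding the errors therefore gives no useful bound, however small $\xi$ is. Theorem 1 removes this obstacle.

### 5.2 Theoretical guarantee

**Theorem 2.** *For every $0<\epsilon\le1/2$, Algorithm 1 returns a subsolution $\underline u$ and a supersolution $\overline u$ such that*
$$
u^*-\epsilon\le\underline u\le u^*\le\overline u\le u^*+\epsilon .
$$
*It is deterministic and runs in time $O\big((m+n\log n)\,\epsilon^{-3}\log^3(D/\epsilon)\big)$.*

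For constant $\epsilon$ and polynomially bounded lengths, this is within a polylogarithmic factor of the input size.

## 6 Proof sketch

Let $w=\mathrm{Lower}(g)$. Let $F_h$ be the fixed set after stage $h$, with $F_0=T$. The three lemmas below are proved in Appendix B.

### 6.1 Proof of monotonicity

The slopes on the unfinished part of the graph decrease from stage to stage.

**Lemma 2.** *The function $w$ is an extension. For $0\le h\le H$, it has slope at most $\lambda_h$ on every edge with an endpoint outside $F_h$.*

Consequently, later stages cannot spoil the inequality $S^+\ge S^-$ at a fixed vertex.

**Lemma 3.** *The function $w$ is a subsolution.*

### 6.2 Gap analysis

Parent pointers lead from each fixed vertex to $T$. Along them, $w$ exceeds a linear descent by at most $\xi$. This excess vanishes each time the path enters an earlier stage, so it does not accumulate.

**Lemma 4.** *The function $w$ is an $\epsilon$-supersolution.*

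**Putting all together.** Lemma 3 gives $w\le u^*$. Lemma 4 and Theorem 1, with $v=u^*$, give $u^*\le w+\epsilon$. The claims about $\overline u$ follow by symmetry. Each stage takes two runs of Dijkstra's algorithm and $O(m)$ further work, and $H=O(\iota/\xi)=O(\iota^3/\epsilon^3)$. This proves Theorem 2. ∎

## 7 High-accuracy method

For small $\epsilon$, we cannot afford a shortest-path computation at every slope. We instead lower the slope $\lambda$ in tiny steps and update a vertex only when its interval shrinks noticeably. Set
$$
\eta=\frac1{4\lceil\sqrt n\rceil},\qquad \gamma=\frac{\theta\mu}{24n},
$$
and let $\tau$ be the largest power of $1/2$ with $\tau nU\le\gamma$.

**States.** Every vertex has two numbers $\underline w(x),\overline w(x)$ and a *gap* $\omega(x)=\overline w(x)-\underline w(x)$. It is either *active* or *frozen*. For active $x$, put $\lambda_x=\lambda$. For frozen $x$, let $\lambda_x$ be the value of $\lambda$ when $x$ was frozen. Give the edge $xy$ the weight $\min\{\lambda_x,\lambda_y\}\ell_{xy}$.

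A state is *consistent* if every walk $x_0,\dots,x_r$ with $r\ge0$ and all interior vertices active satisfies
$$
\underline w(x_r)\le\overline w(x_0)+\text{(weight of the walk)}. \tag{3}
$$

**Operations.** A *relaxation* at an active $x$ through a neighbor $y$ is one of the assignments
$$
\overline w(x)\leftarrow\overline w(y)+\lambda\ell_{xy},\qquad \underline w(x)\leftarrow\underline w(y)-\lambda\ell_{xy},
$$
provided that it decreases $\omega(x)$. It is *due* if the decrease is at least $\eta\,\omega(x)$.

- A *lazy step* performs one due relaxation and freezes the relaxed vertex if its gap is now at most $2\gamma$. If no relaxation is due, it lowers $\lambda$ by $\tau$.
- A *sweep* relaxes until no relaxation is possible, using two runs of Dijkstra's algorithm. It then freezes all active vertices with gap at most $2\gamma$.

---
**Algorithm 2: Lazy Lipschitz Learning**

1. Set $\lambda=1$. Freeze the terminals with $\underline w=\overline w=g$. Make every other $x$ active, with $\underline w(x)=-\operatorname{dist}(x,T)$ and $\overline w(x)=1+\operatorname{dist}(x,T)$.
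2. While $\lambda>\tau$, run a *phase*:
   - Take lazy steps until $\lambda=\tau$, or until the degrees of the vertices relaxed in this phase sum to at least $m$, counted with repetition.
   - If the state reached is inconsistent, bisect the sequence of states in this phase to find a consistent state immediately followed by an inconsistent one. Restore that consistent state and sweep.
3. Sweep, and return $w=\min\{\overline w,1\}$.

---

**Theorem 3.** *For every $0<\epsilon\le1/2$, Algorithm 2 returns an extension $w$ with $\|w-u^*\|_\infty\le\epsilon$. It is deterministic and runs in time $O(m\sqrt n\log^3(mU/\epsilon))$.*

Lazy steps can lose consistency only along a path with at least $\sqrt n$ active vertices, and the sweep then freezes all of them. The final function nearly satisfies (1), so Theorem 1 applies. Appendix C gives the proof.

## 8 Rate of $p$-Laplacian learning

For $p>1$, let $u_p$ be the unique minimizer of $\sum_{xy\in E}(|u(x)-u(y)|/\ell_{xy})^p$ subject to $u=g$ on $T$.

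**Theorem 4.**

1. *If $0<\epsilon\le1/2$ and $p\ge1+16\iota\ln(mU)/\epsilon^2$, then $\|u_p-u^*\|_\infty\le\epsilon$.*
2. *For every $p\ge4$, there is an instance with $O(p^{3/2})$ edges and $U=8$ on which $\|u_p-u^*\|_\infty\ge1/(160\sqrt p)$.*

Thus $p=O(\log^2(mU))$ already gives any fixed accuracy. On graphs whose size and lengths are polynomial in $p$, the error is $O(p^{-1/2}\log p)$, and the exponent $1/2$ cannot be improved. Appendix D gives the proof.

## 9 Conclusion

Lipschitz learning can be approximated at all vertices, with certificates, in nearly linear time. High accuracy can be reached in time $\widetilde O(m\sqrt n)$. We have not optimized constants or run experiments. Two questions remain open: whether nearly linear time is compatible with a polylogarithmic dependence on $1/\epsilon$, and whether the exact solution can be computed in $o(mn)$ operations.

## A Proof of the stability results

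### A.1 Proof of Theorem 1

For $x\notin T$, let $s(x)=\max\{S^+v(x),\mu/4\}$ and $\Lambda(x)=\sigma(x)s(x)$. Since $v$ takes values in $[0,1]$ and lengths are at least $1$, we have $\mu^2/4\le\Lambda(x)\le1$. On $T$, set $\Lambda=e^\theta$. Define
$$
\Gamma=v-w-\epsilon w(1-w),\qquad K=\frac{6\theta}{\epsilon},\qquad P=\Gamma+K\ln\Lambda .
$$
Note that $K\theta=6\theta^2/\epsilon>2\xi$.

We claim that $P$ attains its maximum only on $T$. Let $x\notin T$. In each case below we choose a path from $x$ to $T$. Let $y$ be its first vertex with $\Lambda(y)\ge e^\theta\Lambda(x)$, and let $d$ be the length of the path up to $y$. Every terminal qualifies, so $y$ exists. All vertices before $y$ are non-terminals and satisfy
$$
\sigma s<e^\theta\sigma(x)s(x). \tag{4}
$$
It suffices to show that $\Gamma(x)-\Gamma(y)<K\theta$, since then $P(y)>P(x)$.

Write $b=w(y)-w(x)$ and $c=1+\epsilon(1-2w(x))\in[\frac12,\frac32]$. Then
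$$
\Gamma(x)-\Gamma(y)=v(x)-v(y)+cb-\epsilon b^2. \tag{5}
$$

**Case 1: $s(x)>e^{-\theta}c\,\sigma(x)$.** The right side exceeds $\mu/4$, so $s(x)=S^+v(x)>0$. Follow the steepest ascent $x=x_0,x_1,\dots$ of $v$. Whenever $x_{i+1}\notin T$,
$$
S^+v(x_{i+1})\ge S^-v(x_{i+1})\ge S^+v(x_i).
$$
So the path rises with slope at least $s(x)$, reaches $T$, and has $s\ge s(x)$ at its non-terminal vertices.

By (4), the vertices before $y$ have $\sigma<e^\theta\sigma(x)$. Condition 1 of Definition 1 gives $b\le e^{2\theta}\sigma(x)d$. Therefore $v(y)-v(x)\ge s(x)d\ge e^{-3\theta}cb$. By (5),
$$
\Gamma(x)-\Gamma(y)\le c(1-e^{-3\theta})b-\epsilon b^2\le\frac{(3c\theta)^2}{4\epsilon}<\frac{6\theta^2}{\epsilon}=K\theta.
$$

**Case 2: $s(x)\le e^{-\theta}c\,\sigma(x)$ and $\sigma(x)>\mu$.** Take the path from condition 2. The vertices before $y$ have $\sigma\ge\sigma(x)$, so by (4) they satisfy
$$
S^-v\le s<e^\theta s(x)\le c\,\sigma(x).
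$$
Thus $v(x)-v(y)\le c\,\sigma(x)d$. Also $b\le\xi-\sigma(x)d$. Hence (5) is at most $c\xi<K\theta$.

**Case 3: $s(x)\le e^{-\theta}c\,\sigma(x)$ and $\sigma(x)=\mu$.** Take a shortest path to $T$, so that $d\le D$. Before $y$, (4) gives $\sigma s<\frac32\mu^2$. Since $\sigma\ge\mu$ and $s\ge\mu/4$, these vertices have $S^-v\le s<\frac32\mu$ and $S^+w\le e^\theta\sigma<7\mu$. By (2), the quantity (5) is at most $12\mu D<2\xi<K\theta$.

This proves the claim. On $T$ we have $\Gamma\le0$, so $P\le K\theta$ everywhere. It follows that
$$
v-w\le\frac\epsilon4+K\Big(\theta+\ln\frac4{\mu^2}\Big)\le\frac\epsilon4+2K\iota=\epsilon.\qquad∎
$$

### A.2 Proof of Lemma 1

For a simple path $x_0,\dots,x_r$ that ends at its first terminal, define its *bottleneck* as $\min_i (w(x_i)-w(x_{i+1}))/\ell_{x_ix_{i+1}}$. Let $\sigma(x)$ be the larger of $\mu$ and the greatest bottleneck of such a path from $x$. Then $\sigma\le1$, and the hypothesis gives condition 1. If $\sigma(x)>\mu$, an optimal path satisfies condition 2, because each of its suffixes has bottleneck at least $\sigma(x)$. ∎

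## B Proof for Lipschitz Learning with Certificates

We use the following invariant.

$(I_h)$: There is a function $z_h:V\to[0,1]$ that equals $w$ on $F_h$ and has slope at most $\lambda_h$ on every edge with an endpoint outside $F_h$.

Since $\lambda_0=1$, any extension witnesses $(I_0)$.

### B.1 One stage

Assume $(I_{h-1})$, and write $\lambda=\lambda_{h-1}$ and $\lambda'=\lambda_h$. In this subsection, "free" means outside $F_{h-1}$. For free $x$,
$$
A(x)=\min_{y\sim x}\{A(y)+\lambda'\ell_{xy}\},\qquad B(x)=\max_{y\sim x}\{B(y)-\lambda\ell_{xy}\}. \tag{6}
$$
The invariant gives $B\le z_{h-1}$. We record four facts.

**(a)** *The function $z$ has slope at most $\lambda$ on every edge with a free endpoint.*

If both endpoints are free, this follows from (6). If $x$ is free and its neighbor $t$ is fixed, then $z(x)\ge B(x)\ge w(t)-\lambda\ell_{xt}$. In the other direction, $A(x)\le w(t)+\lambda'\ell_{xt}$ and $B(x)\le z_{h-1}(x)\le w(t)+\lambda\ell_{xt}$.

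**(b)** *If $x$ is free and $z(x)=A(x)$, then $S^-z(x)\le\lambda'$.*

This follows from (6) and $z\ge A$.

**(c)** *If $x$ is free and $B(x)>A(x)$, then $x$ is a seed.*

A neighbor $y$ attaining the maximum in (6) has $z(y)\ge B(y)=z(x)+\lambda\ell_{xy}$.

**(d)** *Every $x\in F_h\setminus F_{h-1}$ has a neighbor $y\in F_h$ with*
$$
\frac{z(y)-z(x)}{\ell_{xy}}\ge\max\{\lambda',S^-z(x)\}.
$$

There are three cases.

- Suppose $B(x)>A(x)$. Take $y$ as in (c), and use (a) for the inequality. If $y$ is free, then $A(y)\le A(x)+\lambda'\ell_{xy}<B(y)$, so $y$ is a seed.
- Suppose $z(x)=A(x)$ and $x$ is a seed. Take $y$ with $z(y)>A(x)+\lambda'\ell_{xy}$, and use (b). If $y$ is free, then $z(y)>A(y)$, so $y$ is a seed by (c).
- Otherwise, $z(x)=A(x)$ and $x$ is the parent of some newly fixed $y$. Then $z(y)\ge A(y)=z(x)+\lambda'\ell_{xy}$, and (b) applies.

### B.2 Proof of Lemma 2

By (d), from any newly fixed vertex we can ascend strictly within $F_h$ until we reach $F_{h-1}$. Hence $z\le1$ on $F_h$. Also $z\ge A\ge0$ everywhere.

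A vertex outside $F_h$ is not a seed, so (b) and (c) give $S^\pm z\le\lambda'$ there. Thus $z_h=\min\{z,1\}$ witnesses $(I_h)$. By induction, the invariant holds for all $h\le H$.

The values assigned in line 3 satisfy $0\le w\le z_H$. The argument for (a) shows that $w$ has slope at most $\lambda_H$ on the edges at those vertices.

Finally, take an edge with an endpoint outside $F_h$. Its later endpoint receives a value either in line 3 or in a stage $h'>h$. In the second case, (a) bounds its slope by $\lambda_{h'-1}$. In both cases the slope is at most $\lambda_h$. ∎

### B.3 Proof of Lemma 3

Let $x$ be fixed in stage $h$, and let $z$ be the function of that stage. Edges from $x$ into $F_h$ keep their $z$-slopes. All other edges at $x$ have $w$-slope at most $\lambda_h$ by Lemma 2. By (d),
$$
S^-w(x)\le\max\{\lambda_h,S^-z(x)\}\le S^+w(x).
$$

Now let $x$ receive its value in line 3. If $w(x)=0$, then $S^-w(x)\le0\le S^+w(x)$. Otherwise, the first edge of a maximizing path in line 3 gives $S^+w(x)\ge\lambda_H\ge S^-w(x)$. ∎

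### B.4 Proof of Lemma 4

Set $\sigma(x)=\max\{\lambda_h,\mu\}$ if $x$ is fixed in stage $h$, and $\sigma(x)=\mu$ if $x\notin F_H$. Condition 1 follows from Lemma 2, since $\lambda_{h-1}\le e^\theta\lambda_h$ and $\lambda_H\le\mu$.

For condition 2, we prove the following by induction on $h$. Every $x$ fixed in stage $h$ has a path to $T$ inside $F_h$ on which $w(y)\le w(x)-\lambda_hd_y+\xi$.

Follow the parents of stage $h$ from $x$ to a vertex $t\in F_{h-1}$. This path lies in $F_h$. Let $y$ be a vertex on it, and let $d'$ be the length of the part from $y$ to $t$. Then $A(y)=w(t)+\lambda_hd'$, so $\lambda_hd'\le A(y)\le w(y)\le1$. Therefore
$$
B(y)\le z_{h-1}(y)\le w(t)+(1+\xi)\lambda_hd'\le A(y)+\xi .
$$
Since $A(y)=A(x)-\lambda_hd_y\le w(x)-\lambda_hd_y$, the required inequality holds at $y$.

At $t$ we have $w(t)=A(t)\le w(x)-\lambda_hd_t$, with no additive error. If $t\notin T$, append the path that the induction hypothesis provides for $t$. That path satisfies the same inequality from $t$ with a larger slope, so the inequality from $x$ persists. Finally, $\sigma\ge\sigma(x)$ throughout $F_h\setminus T$. ∎

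## C Proof for the high-accuracy algorithm

**Consistency.** The initial state is consistent, because any extension lies between $\underline w$ and $\overline w$ and has slope at most $1$. Freezing changes no edge weight and only removes walks from (3).

A relaxation of $\overline w(x)$ through $y$ affects only the walks that start at $x$. For such a walk, the new inequality is the old inequality for the walk with $y$ prepended. That walk is admissible because $x$ is active. Relaxations of $\underline w$ are symmetric.

So only a decrease of $\lambda$ can destroy consistency, and every phase ends in a consistent state. The bisection needs only that its first state is consistent and its last is not. Between operations, every active vertex has gap greater than $2\gamma$.

**Phases that restore a state.** In the restored state no relaxation is due, and lowering $\lambda$ by $\tau$ violates (3) for some walk. Removing cycles, we may take this walk to be a simple path $x_0,\dots,x_r$. Its weight depends on $\lambda$, so $r\ge1$ and it contains an active vertex. Its interior is active, so each of its edges has an active endpoint. If $d\le nU$ is its length, then
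$$
\kappa:=\overline w(x_0)+\lambda d-\underline w(x_r)<\tau d\le\gamma .
$$

Let $x_i$ be an active vertex of the path with the largest gap $\omega$. Since nothing is due,
$$
\overline w(x_j)\le\overline w(x_{j-1})+\lambda\ell_{x_{j-1}x_j}+\eta\omega\qquad(1\le j\le i),
$$
$$
\underline w(x_j)\ge\underline w(x_{j+1})-\lambda\ell_{x_jx_{j+1}}-\eta\omega\qquad(i\le j<r).
$$
Summing gives $\omega\le\kappa+r\eta\omega$. As $\omega>2\gamma>2\kappa$, we get $r>1/(2\eta)\ge2\sqrt n$.

The path therefore has at least $r-1\ge\sqrt n$ active vertices. After the sweep, each of them has gap at most $\kappa$ and is frozen. No later phase undoes this, so at most $\sqrt n$ phases restore a state.

**Other phases.** Write $Q=\log(mU/\epsilon)$, and consider only operations that are never undone. Gaps start at most $3D$ and never increase. A due relaxation reduces a gap to at most $1-\eta$ times its value. Hence each vertex undergoes at most $1+\eta^{-1}\ln(3D/\gamma)=O(\sqrt nQ)$ lazy relaxations.

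The degrees in these relaxations sum to $O(m\sqrt nQ)$. Every phase that restores nothing, except possibly the last, contributes at least $m$ to this sum. So there are $O(\sqrt nQ)$ phases in total.

**Cost of a phase.** For each possible relaxation, keep in a heap the largest $\lambda$ at which it is due. A relaxation at $x$ changes $O(\deg x)$ keys. A run of consecutive decreases of $\lambda$ is performed in one jump. The lazy steps of a phase therefore cost $O(m\log m)$, and any state of the phase can be rebuilt from a record of them in $O(m)$ time.

Consistency is tested by one run of Dijkstra's algorithm with initial labels $\overline w$, in which each frozen vertex is split into a source copy and a sink copy. A phase has at most $m+1/\tau$ steps, so the bisection makes $O(Q)$ tests. A phase thus costs $O(mQ^2)$, and the total time is $O(m\sqrt nQ^3)$.

**Accuracy.** At all times, every $x\notin T$ has neighbors $y,y'$ with
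$$
\overline w(x)\ge\overline w(y)+\lambda_x\ell_{xy},\qquad \underline w(x)\le\underline w(y')-\lambda_x\ell_{xy'}. \tag{7}
$$
Initially, take the next vertex on a shortest path to $T$. A relaxation at $x$ supplies a new neighbor for the bound it changes. All other changes preserve (7), because $\overline w$ and $\lambda_x$ only decrease and $\underline w$ only increases.

Since $\lambda_x>0$, following these neighbors leads to $T$. This shows that $\overline w\ge0$ and $\underline w\le1$. Consistency gives $\underline w\le\overline w$. Hence the output $w$ is an extension with $\underline w\le w\le\overline w$.

Frozen vertices have gap at most $2\gamma$. After the last sweep, a path from an active vertex to a nearest frozen one bounds its gap by $2\gamma+2\tau nU\le4\gamma$. Now (7), together with (3) for single edges, gives
$$
\lambda_x-4\gamma\le S^\pm w(x)\le\lambda_x+8\gamma\qquad(x\notin T).
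$$
In particular, $|S^+w-S^-w|\le12\gamma$ off $T$.

Suppose $s=S^+w(x)>\mu$, and follow the steepest descent of $w$ from $x$. Each step loses at most $12\gamma$ in slope. For up to $n$ steps, the slope is therefore at least
$$
s-12n\gamma\ge(1-\theta/2)s\ge e^{-\theta}s>0.
$$
The vertices visited are distinct, so the descent reaches $T$ within these steps. Lemma 1 and Theorem 1 give $u^*\le w+\epsilon$. The same argument for $1-w$ gives $w\le u^*+\epsilon$. This proves Theorem 3. ∎

## D Proof of Theorem 4

Let $\psi(a)=\operatorname{sign}(a)|a|^{p-1}$ and $\Delta_pf(x)=\sum_{y\sim x}\ell_{xy}^{-p}\psi(f(y)-f(x))$, where parallel edges are counted separately. By truncation, $u_p$ is an extension. It satisfies $\Delta_pu_p=0$ off $T$.

**Upper bound.** Along each edge of $u_p$-slope $s$ and length $\ell$, send flow $s^{p-1}/\ell$ downhill. This flow is conserved off $T$.

Let $x\notin T$ have $s=S^+u_p(x)>0$. Then some edge from a higher neighbor carries flow $\phi\ge s^{p-1}/U$ into $x$. Let $R$ be the set of vertices reachable from $x$ by downhill edges with flow at least $\phi/m$. The higher neighbor is not in $R$. So at least $\phi$ enters $R$, and less than $\phi$ leaves it. Hence $R$ contains a terminal.

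On the corresponding path from $x$, every slope is at least $s(mU)^{-1/(p-1)}\ge e^{-\theta}s$. Lemma 1 and Theorem 1, applied to $u_p$ and to $1-u_p$, prove part 1.

**Lower bound.** Let $k=2\lceil\sqrt p/2\rceil$ and $J=k^2/4$, so that $k\ge\sqrt p$ and $J\le p$. The vertices are the pairs $(i,t)$ with $0\le i\le k$ and $0\le t\le J$. Those with $t=0$ or $i\in\{0,k\}$ are terminals, with label $i/k$.

Join each non-terminal $(i,t)$ to $(i-1,t-1)$ by one edge and to $(i+1,t-1)$ by two parallel edges. Give these three edges length $8^{t/p}\le8$. Connect the terminals by a path of unit edges, which affects neither solution. The graph has $O(p^{3/2})$ edges. Lengths increase with $t$, so $u^*(i,t)=i/k$ solves (1).

Put $\beta=1/(40p)$ and
$$
f(i,t)=\frac{i+\beta\big(t-J+i(k-i)\big)}{k}.
$$
Then $f\le g$ on $T$. At a non-terminal $(i,t)$, let $q=1+\beta(k-2i)\ge1/2$. The function $kf$ changes as follows.

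| Neighbor | Number of edges | $\ell^{-p}$ | Change of $kf$ |
|---|---|---|---|
| $(i+1,t-1)$ | $2$ | $8^{-t}$ | $q-2\beta$ |
| $(i-1,t-1)$ | $1$ | $8^{-t}$ | $-(q+2\beta)$ |
| $(i+1,t+1)$ | at most $1$ | $8^{-t-1}$ | $q$ |
| $(i-1,t+1)$ | at most $2$ | $8^{-t-1}$ | $-q$ |

Since $2\beta/q\le1/(10p)$,
$$
8^tk^{p-1}\Delta_pf(i,t)\ge2(q-2\beta)^{p-1}-(q+2\beta)^{p-1}-\tfrac14q^{p-1}\ge q^{p-1}\big(1.8-e^{0.1}-0.25\big)>0 .
$$
At a non-terminal maximum of $f-u_p$, monotonicity of $\psi$ would give $\Delta_pf\le\Delta_pu_p=0$. So the maximum is attained on $T$, and $f\le u_p$. At the vertex $(k/2,J)$,
$$
u_p-u^*\ge\frac{\beta k}{4}\ge\frac1{160\sqrt p}.\qquad∎
$$
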